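\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{assum}[thm]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\HS}{\mathcal{H}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\con}{con}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\meas}{meas}

\title{Generic Continuity and Convergence Rates of the Optimal Cost for Well-Posed Hybrid Systems That Can Flow after Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

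\begin{document}
\maketitle

\begin{abstract}
We study how the optimal cost of a finite horizon problem for a hybrid inclusion responds to changes in the initial condition, the horizon, the constraints, and the dynamics. For outer and inner well-posed, pre-forward complete systems, Alt{\i}n and Sanfelice proved continuity in the absence of terminal constraints, provided every reachable point lies on a solution that neither jumps nor terminates at the horizon. This proviso can fail at every positive horizon. We show that, if a flow is possible after each jump, it can be dropped outside a countable set of horizons that depends neither on the cost nor on the perturbation. With Lipschitz inequality constraints and a locally bounded flow map, the exceptional pairs of horizon and constraint level lie on countably many Lipschitz hypersurfaces. Suppose also that the flow set is closed and that flows are possible from all its points near post-jump states. We then characterize the exceptional set at positive horizons. For Lipschitz costs, we prove that at almost every feasible pair the error in the optimal cost is at most linear in the errors in the solutions and the data. Under the same conditions on the system, the reachable set in $\R^n$ obeys a H\"older estimate with every exponent below $1/(n+1)$ at almost every feasible horizon. An example excludes every exponent above $1/(n+1)$.
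\end{abstract}

\section{Introduction}

Mechanical systems with impacts, switched plants, and sampled controllers all combine continuous motion with instantaneous transitions. Hybrid inclusions \cite{GST} provide a common model for them, along with a theory of robustness that rests on outer semicontinuous dependence of solutions on the data. The complementary inner semicontinuous dependence is studied in \cite{CGT,ASreach}.

For optimal control in this framework, existence of minimizers is treated in \cite{Goebel}, and a theory of model predictive control is developed in \cite{MPC}. For hybrid models with more structure, continuity and Lipschitz properties of value functions \cite{DR,PC} and error estimates for numerical schemes \cite{FSZ} are known, typically under Lipschitz dynamics and transversality at the switching surfaces. The work closest to ours is that of Alt{\i}n and Sanfelice \cite{AS}, which uses well-posedness in place of such structure. Its main results, Theorems 13 and 15, give continuity of the optimal cost and upper semicontinuity of optimal solutions at a hybrid horizon $(T,J)$. They allow no terminal constraint, and they require the following condition.
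\begin{itemize}
\item[(S)] Each point reachable at time $(T,J)$ is reached at that time by a maximal solution for which $T$ is neither a jump time nor the terminal ordinary time.
\end{itemize}

Condition (S) is restrictive when the controller influences the jump times. In the thermostat example of \cite{AS} with $J=1$, it fails for every $T>0$. The remedy in \cite[Section 5]{AS} changes the problem: the horizon is replaced by a window whose width is tied to the size of the perturbation. To our knowledge, earlier work on general hybrid inclusions does not determine how large the set of discontinuity horizons can be, nor does it give a rate of convergence.

\subsection{Problem Formulation and Contributions}

Let $\HS=(C,F,D,G)$ be the hybrid system in $\R^n$ given by
\[
\dot x\in F(x)\quad x\in C,\qquad\qquad x^+\in G(x)\quad x\in D,
\]
and let $\HS_\delta=(C_\delta,F_\delta,D_\delta,G_\delta)$, $\delta\in(0,1)$, be perturbations of it. We fix an initial condition $x_0\in\cl(C)\cup D$ and a number of jumps $J\ge0$. Given $p=(T,c)\in\R_{\ge0}\times\R^m$ and a parameter $\theta$, we consider the problem
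\begin{equation}\label{eq:ocp}
\begin{aligned}
&\text{minimize}&&\J(x;\theta)\\
&\text{subject to}&&x\text{ is a solution of $\HS_\delta$ from $\xi$ with terminal time }(T,J),\quad g(x;\theta)\le c .
\end{aligned}
\end{equation}
The cost $\J\ge0$ and the $\R^m$-valued constraint function $g$ may depend on the whole solution. The optimal cost is denoted $h_\delta(\xi,p;\theta)$, and equals $\infty$ if the problem is infeasible. The nominal problem has data $\HS$, $x_0$, $\theta=0$ and optimal cost $h(p)$. We ask when, and how fast,
\begin{equation}\label{eq:limit}
h_\delta(\xi,p';\theta)\to h(p)\qquad\text{as }(\delta,\xi,p',\theta)\to(0,x_0,p,0),\quad \xi\in\cl(C_\delta)\cup D_\delta .
\end{equation}
The setting of \cite[Theorem 13]{AS} is $m=0$ with a cost that depends on the endpoints. Under the well-posedness hypotheses of that theorem, but without (S), we prove the following.
\begin{enumerate}
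\item If a flow is possible after each jump and $m=0$, then \eqref{eq:limit} holds for all continuous costs outside one countable set of horizons, and optimal solutions are upper semicontinuous there. For Lipschitz $g$ and locally bounded $F$, the same holds outside countably many Lipschitz hypersurfaces (Theorems \ref{thm:cont} and \ref{thm:main}).
\item Under the local viability condition (F2) of Section \ref{sec:flow} and for Lipschitz $g$, the exceptional set is identified exactly for $T>0$ (Theorem \ref{thm:exact}).
\item Under (F2) and for Lipschitz $\J$ and $g$, the error in \eqref{eq:limit} is at most linear in the errors in the solutions and the data, at almost every feasible $p$ (Theorem \ref{thm:rate}).
\item Under (F2), the critical H\"older exponent for the reachable set at almost every feasible horizon is $1/(n+1)$ (Theorem \ref{thm:reach} and Proposition \ref{prop:sharp}).
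\end{enumerate}
Examples show that ``countable'' and ``almost every'' cannot be improved, and that the flow hypothesis cannot be deleted.

Several of the underlying ideas are classical. The counting argument is of the kind used by Young \cite{Young} to compare left and right limits. Monotonicity is known to give calmness at almost every level of an inequality constraint \cite[Section 6.4]{Clarke}; see \cite{BBL} for functions that are monotone with respect to a cone. The horizon, however, is an equality constraint, and $h$ is not monotone in it. Our estimates come from writing $h$ locally as the minimum of two functions that are monotone, up to linear terms, in opposite directions of time.

\subsection{Organization of the Paper}

Sections \ref{sec:prelim} and \ref{sec:wp} set up the space of solutions and the assumptions. The main results are in Section \ref{sec:main}, and Section \ref{sec:remarks} examines their sharpness. Section \ref{sec:ex} returns to the two examples of \cite{AS}.

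\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm, $\B$ for the closed unit ball, $\one$ for the vector of ones, $\meas$ for Lebesgue measure, and $d_{\rm H}$ for the Hausdorff distance. Vector inequalities, strict or not, are componentwise, and are vacuous if $m=0$. A \emph{Lipschitz hypersurface} in $\R^{1+m}$ is the graph of a Lipschitz function over a hyperplane.

\subsection{Solutions and Reachable Sets}

We follow \cite{GST}. A solution of $\HS$ is a hybrid arc $x$ with $x(0,0)\in\cl(C)\cup D$ that obeys two rules. On the interior of each flow interval it stays in $C$ and satisfies $\dot x\in F(x)$ almost everywhere. At each jump it satisfies $x(t,j)\in D$ and $x(t,j+1)\in G(x(t,j))$.

We say that \emph{a flow starts from} $z$ if some solution from $z$ has domain $[0,\eps]\times\{0\}$ with $\eps>0$. The system is \emph{pre-forward complete} from $x_0$ if each maximal solution from $x_0$ is bounded or has unbounded domain. The \emph{reachable set} $R(T)$ consists of the values $x(T,J)$ of solutions of $\HS$ from $x_0$. Likewise, $R_\delta(\xi,T)$ is the reachable set of $\HS_\delta$ from $\xi$.

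A sequence of hybrid arcs \emph{converges graphically} if the graphs converge as sets. It is \emph{locally eventually bounded} if, for each $\tau$, the parts of the graphs with $t+j\le\tau$ eventually lie in one compact set. The related notion of $(\tau,\eps)$-closeness is recalled in Appendix \ref{app}.

\subsection{A Metric on Hybrid Arcs}

Let $\X$ be the set of hybrid arcs $x$ with domain $\bigcup_{j=0}^J[t_j,t_{j+1}]\times\{j\}$, where $0=t_0\le\dots\le t_{J+1}<\infty$. The last flow interval is denoted
\[
I(x)=[a(x),b(x)]:=[t_J,t_{J+1}].
\]
Extend $x(\cdot,j)$ to a continuous function $\bar x_j$ on $\R_{\ge0}$ that is constant on either side of $[t_j,t_{j+1}]$, and put
\[
d(x,y):=\max_{0\le j\le J}\max\Big\{|t_{j+1}(x)-t_{j+1}(y)|,\ \sup_{t\ge0}|\bar x_j(t)-\bar y_j(t)|\Big\}.
\]
The metric space $(\X,d)$ is separable, because it embeds isometrically in $\R^{J+1}\times C([0,\infty],\R^n)^{J+1}$. The jump times and the states at the ends of the flow intervals are $1$-Lipschitz functions on $\X$. Mayer and Bolza costs with continuous data are therefore continuous on $\X$. They are Lipschitz on bounded sets if their data are locally Lipschitz. We regard $\J$ and $g$ as functions on $\X\times\Theta$, where $\Theta$ is a subset of a Euclidean space with $0\in\Theta$. The argument $\theta=0$ is omitted.

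For $s\in I(x)$, let $x^s\in\X$ be the truncation of $x$ at $(s,J)$. Its last extended component is $t\mapsto\bar x_J(\min\{t,s\})$. Hence $(x,s)\mapsto x^s$ is continuous, and
\begin{equation}\label{eq:trunc}
d(x^s,y^s)\le d(x,y)\qquad\forall s\in I(x)\cap I(y).
\end{equation}
Let $\Sol\subset\X$ consist of the solutions of $\HS$ from $x_0$, and $\Sol_\delta(\xi)\subset\X$ of the solutions of $\HS_\delta$ from $\xi$. Their subsets with $b(x)\le\tau$ are denoted $\Sol^\tau$ and $\Sol^\tau_\delta(\xi)$.

\section{Background on Well-Posedness and Flows after Jumps}\label{sec:wp}

\subsection{Outer and Inner Well-Posedness}

For $\rho:\R^n\to\R_{\ge0}$, the system $\HS^\rho$ has flow set $\{x:(x+\rho(x)\B)\cap C\ne\varnothing\}$, flow map $\cl\con F((x+\rho(x)\B)\cap C)+\rho(x)\B$, jump set $\{x:(x+\rho(x)\B)\cap D\ne\varnothing\}$, and jump map $\bigcup\{y+\rho(y)\B:y\in G((x+\rho(x)\B)\cap D)\}$. Its solutions include those of $\HS$.

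The system $\HS$ is \emph{outer well-posed} at $x_0$ if the following holds for each continuous $\rho$, each $\delta_i\downarrow0$, and each graphically convergent sequence of solutions $x_i$ of $\HS^{\delta_i\rho}$ with $x_i(0,0)\to x_0$. If the sequence is locally eventually bounded, its limit is a solution of $\HS$ from $x_0$. Otherwise, an initial part of the limit is a solution from $x_0$ with finite escape time.

Outer well-posedness follows from the \emph{hybrid basic conditions} \cite[Theorem 6.30]{GST}. These ask that $C$ and $D$ be closed, that $F$ on $C$ and $G$ on $D$ be outer semicontinuous and locally bounded with nonempty values, and that $F$ have convex values on $C$.

\begin{assum}\label{as}
The system $\HS$ is outer well-posed at $x_0$ and pre-forward complete from $x_0$.
\end{assum}

\begin{defn}[Admissible Perturbations]
The family $\{\HS_\delta\}$ is \emph{admissible} if both of the following hold.
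\begin{itemize}
\item There is a continuous $\rho$ such that, for each $\delta$, all solutions of $\HS_\delta$ are solutions of $\HS^{\delta\rho}$.
\item Whenever $\delta_i\to0$ and $\xi_i\to x_0$ with $\xi_i\in\cl(C_{\delta_i})\cup D_{\delta_i}$, each $x\in\Sol$ is the graphical limit of a locally eventually bounded sequence of solutions of $\HS_{\delta_i}$ from $\xi_i$.
\end{itemize}
\end{defn}

The families in \cite[Theorem 13]{AS}, namely inner well-posed perturbations at $x_0$ that are dominated by a $\rho$-perturbation, are admissible. So is the constant family $\HS_\delta=\HS$ if $\HS$ is nominally inner well-posed at $x_0$ in the sense of \cite{AS}. We use admissibility only through the next lemma.

\begin{lem}\label{lem:OI}
Under Assumption \ref{as}, each $\Sol^\tau$ is compact. If $\{\HS_\delta\}$ is admissible, $\delta_i\to0$, and $\xi_i\to x_0$ with $\xi_i\in\cl(C_{\delta_i})\cup D_{\delta_i}$, then the following hold in the metric $d$.
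\begin{itemize}
\item[\rm(O)] Each sequence $x_i\in\Sol^\tau_{\delta_i}(\xi_i)$ has a subsequence converging to an element of $\Sol^\tau$.
\item[\rm(I)] For each $x\in\Sol$, $\dist(x,\Sol_{\delta_i}(\xi_i))\to0$.
\end{itemize}
Property {\rm(O)} needs only the first item in the definition of admissibility.
\end{lem}

\begin{proof}
For (O), pass to a subsequence along which $\delta_i$ decreases and the graphs converge \cite[Theorem 4.18]{RW}. Pre-forward completeness excludes finite escape. So the subsequence is locally eventually bounded, and its limit $x$ is a solution from $x_0$. The graphs eventually lie in one compact set, so they converge in the Hausdorff distance. Thus $x\in\Sol^\tau$ and $b(x_i)\to b(x)$, and Lemma \ref{lem:close} gives $d(x_i,x)\to0$. The same argument applies to sequences in $\Sol^\tau$, which is therefore compact.

For (I), take the sequence provided by admissibility. Set convergence is uniform on bounded sets \cite[Theorem 4.10]{RW}. Hence, for all $\tau$ and $\eps$, the terms are eventually $(\tau,\eps)$-close to $x$. Truncate them as in Lemma \ref{lem:close}.
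\end{proof}

We measure a perturbation by the \emph{solution error}
\[
e_\tau(\delta,\xi):=\max\Big\{\sup_{x\in\Sol^\tau}\dist(x,\Sol_\delta(\xi)),\ \sup_{z\in\Sol_\delta^\tau(\xi)}\dist(z,\Sol)\Big\},
\]
with $\sup\varnothing=0$. For an admissible family, (O), (I), and compactness of $\Sol^\tau$ give $e_\tau(\delta,\xi)\to0$ in the limit \eqref{eq:limit}.

\subsection{Flows after Jumps}\label{sec:flow}

The following conditions take the place of (S). Neither refers to the horizon or to the initial condition.
\begin{itemize}
\item[(F1)] A flow starts from each point of $G(D)$.
\item[(F2)] The set $C$ is closed and contains $G(D)$, the map $F$ is bounded on bounded subsets of $C$, and a flow starts from each point of $C$ in some open set containing $G(D)$.
\end{itemize}
Clearly (F2) implies (F1). Under the hybrid basic conditions, (F2) can be checked from the data. It holds if $G(D)\subset C$ and $F(z)$ meets the tangent cone to $C$ at $z$ for all $z\in C$ in an open set containing $G(D)$ \cite[Lemma 5.26]{GST}. In particular, it holds if $G(D)$ lies in the interior of $C$.

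Suppose that Assumption \ref{as} holds and $F$ is bounded on bounded subsets of $C$. By compactness of $\Sol^\tau$, for each $\tau$ there is $M\ge1$ such that
\begin{equation}\label{eq:speed}
d(y^s,y^t)\le M|s-t|\qquad\forall y\in\Sol,\quad s,t\in I(y)\cap[0,\tau].
\end{equation}

\begin{lem}\label{lem:dwell}
Suppose that Assumption \ref{as} and {\rm(F2)} hold and $J\ge1$. For each $\tau$ there is $\sigma>0$ such that each $x\in\Sol^\tau$ is a truncation of some $y\in\Sol$ with $b(y)\ge a(y)+\sigma$.
\end{lem}

\begin{proof}
The set $\Gamma=\{x(a(x),J):x\in\Sol^\tau\}$ is a compact subset of $G(D)$. Choose $\eta>0$ such that a flow starts from each point of $C\cap(\Gamma+\eta\B)$. Let $M'\ge1$ bound $F$ on this set, and put $\sigma=\eta/(2M')$.

If $b(x)\ge a(x)+\sigma$, take $y=x$. Otherwise, Zorn's lemma gives a maximal extension of $x$ by flow within the time interval $[a(x),a(x)+\sigma]$. On this interval the extension cannot leave $\Gamma+\eta\B$, so it is $M'$-Lipschitz. By maximality it is defined at the right end of its interval, and its value there lies in $C\cap(\Gamma+\eta\B)$. A flow starts from that value, so maximality forces the right end to be $a(x)+\sigma$.
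\end{proof}

\section{Dependence of the Optimal Cost on the Data: Continuity and Rates}\label{sec:main}

For $p=(T,c)$, define the nominal feasible set and its strict counterpart by
\begin{align*}
\Phi(p)&:=\{x\in\Sol:\ b(x)=T,\ g(x)\le c\},\\
\Phi^\circ(p)&:=\{y^T:\ y\in\Sol,\ a(y)<T<b(y),\ g(y^T)<c\}.
\end{align*}
If $J=0$, the requirement $a(y)<T$ is dropped. Let $h^\circ(p)$ be the infimum of $\J$ over $\Phi^\circ(p)$.

\begin{defn}[Regular and Exceptional Points]
The point $p$ is \emph{regular} if $\Phi(p)\subset\cl\Phi^\circ(p)$. The \emph{exceptional set} $N$ consists of all other points of $\R_{\ge0}\times\R^m$.
\end{defn}

The set $N$ depends only on $\HS$, $x_0$, $J$, and $g(\cdot\,;0)$.

\subsection{Continuity of the Optimal Cost and Upper Semicontinuity of Optimal Solutions}

We first isolate what the maximum theorem argument of \cite{AS} requires.

\begin{thm}[Continuity at Regular Points]\label{thm:cont}
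Suppose that Assumption \ref{as} holds and $\{\HS_\delta\}$ is admissible. Let $p=(T,c)$, and let $\J$ and $g$ be continuous at $(x,0)$ for each $x\in\Sol$ with $b(x)=T$. Then, in the limit \eqref{eq:limit},
\begin{equation}\label{eq:two}
h(p)\le\liminf h_\delta(\xi,p';\theta)\le\limsup h_\delta(\xi,p';\theta)\le h^\circ(p).
\end{equation}
If $h(p)=h^\circ(p)$, and in particular if $p$ is regular, the following statements hold.
\begin{itemize}
\item[\rm(a)] The convergence \eqref{eq:limit} holds in $[0,\infty]$.
\item[\rm(b)] If $h(p)<\infty$, the nominal optimal solutions form a nonempty compact set $\mathcal O$. For each $\eps>0$ there is $\eta>0$ such that, for all data within $\eta$ of $(0,x_0,p,0)$ with $\xi\in\cl(C_\delta)\cup D_\delta$, problem \eqref{eq:ocp} is feasible and each $\eta$-optimal solution $z$ satisfies $\dist(z,\mathcal O)<\eps$.
\end{itemize}
\end{thm}

\begin{proof}
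Let $(\delta_i,\xi_i,p_i,\theta_i)$ tend to the limit, with $p_i=(T_i,c_i)$. Suppose that $z_i$ is feasible for the $i$-th problem along a subsequence. By (O), a further subsequence converges to some $x\in\Sol$ with $b(x)=T$. By continuity, $x\in\Phi(p)$ and $\J(z_i;\theta_i)\to\J(x)\ge h(p)$. Taking $z_i$ to be $(1/i)$-optimal proves the first inequality in \eqref{eq:two}.

Now let $y^T\in\Phi^\circ(p)$, with $y$ as in the definition of that set. By (I) there are $y_i\in\Sol_{\delta_i}(\xi_i)$, for large $i$, with $y_i\to y$. Eventually $T_i\in I(y_i)$, and $y_i^{T_i}\to y^T$. Since $g(y^T)<c$, the arcs $y_i^{T_i}$ are eventually feasible, and their costs tend to $\J(y^T)$. This proves the last inequality in \eqref{eq:two}, and hence (a). At a regular point, $h=h^\circ$ by continuity of $\J$.

The set $\Phi(p)$ is compact, which gives the first claim in (b). Feasibility follows from (a). If the last claim failed, there would be data tending to the limit and $(1/i)$-optimal solutions $z_i$ with $\dist(z_i,\mathcal O)\ge\eps$. By (a) and the first paragraph, a subsequence would converge to an element of $\mathcal O$, a contradiction.
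\end{proof}

For $m=0$ and an endpoint cost, (S) implies $h(p)=h^\circ(p)$. Together with Lemma \ref{lem:close}, Theorem \ref{thm:cont} therefore contains \cite[Theorems 13 and 15]{AS}.\footnote{The one-sided statements in \cite[Theorems 9--11]{AS} have the directions that belong to a maximization problem. For minimization, outer well-posedness gives the lower bound in \eqref{eq:two}. The two-sided statement in \cite{AS} is unaffected, and we do not use the one-sided ones.} Although (S) may fail at every positive horizon, our main theorem shows that regularity rarely fails.

\begin{thm}[Size of the Exceptional Set]\label{thm:main}
Suppose that Assumption \ref{as} and {\rm(F1)} hold.
\begin{itemize}
\item[\rm(i)] If $m=0$, then $N$ is countable.
\item[\rm(ii)] If $m\ge1$, $F$ is bounded on bounded subsets of $C$, and $g$ is Lipschitz on bounded sets, then $N$ is covered by countably many Lipschitz hypersurfaces.
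\end{itemize}
In either case, conclusions {\rm(a)} and {\rm(b)} of Theorem \ref{thm:cont} hold at each $p\notin N$, for all admissible families and all continuous costs.
\end{thm}

\begin{proof}
The set $\{T=0\}$ is a point if $m=0$ and a hyperplane otherwise, so we may discard it. Fix a countable base of open sets of $\X$. Let $p=(T,c)\in N$ with $T>0$. There are $x\in\Phi(p)$ and a set $U$ in the base such that
\begin{equation}\label{eq:miss}
x\in U,\qquad U\cap\Phi^\circ(p)=\varnothing .
\end{equation}
If $a(x)<T$, put $y=x$. If $a(x)=T$, then $J\ge1$ and $x(T,J)\in G(D)$, so (F1) extends $x$ to some $y\in\Sol$ with $b(y)>T$. In both cases $y^T=x$ and $I(y)$ has positive length. By continuity of truncation, there is a rational $q\in I(y)\setminus\{T\}$ such that $y^s\in U$ for all $s$ between $T$ and $q$. Label $p$ by $U$, $q$, the sign $\pm$ of $q-T$, and an integer $k>\max\{T,q\}$. There are countably many labels.

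Fix a label. In case (ii), \eqref{eq:speed} gives $K>0$ such that $|g(y^s)-g(y^t)|\le K|s-t|$ for all $y\in\Sol$ and $s,t\in I(y)\cap[0,k]$. In case (i), put $K=1$. Consider the nonempty open cone
\[
V=\{(s,w)\in\R\times\R^m:\ \pm s>0,\ w>K|s|\one\}.
\]
Suppose that $p$ and $p'=(T',c')$ both carry this label and $p'-p\in V$. Then $T'$ lies strictly between $T$ and $q$. The solution $y$ chosen for $p$ satisfies
\[
a(y)<T'<b(y),\qquad y^{T'}\in U,\qquad g(y^{T'})\le c+K|T'-T|\one<c'.
\]
Thus $y^{T'}\in U\cap\Phi^\circ(p')$, which contradicts \eqref{eq:miss} for $p'$. So no two points with this label differ by an element of $V$.

If $m=0$, at most one point carries the label, and (i) follows. If $m\ge1$, choose a unit vector $v$ and $\eta>0$ with $v+\eta\B\subset V$. Write the difference of two points with this label as $tv+u$, where $u\perp v$. Then $|t|\le|u|/\eta$, since otherwise the difference or its negative lies in $V$. These points therefore form the graph of a Lipschitz function on a subset of $v^\perp$. Such a function has a Lipschitz extension to $v^\perp$, which proves (ii). The last statement follows from Theorem \ref{thm:cont}.
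\end{proof}

Without (F1), the same proof bounds $N$ away from those horizons at which some solution makes its $J$-th jump to a point from which no flow starts.

Under (F2), regularity is also necessary, and it can be tested without perturbing the system or the initial condition.

\begin{thm}[Characterization of the Exceptional Set]\label{thm:exact}
Suppose that Assumption \ref{as} and {\rm(F2)} hold and $g$ is Lipschitz on bounded sets. A point $p=(T,c)$ with $T>0$ is regular if and only if, for each Lipschitz cost $\J:\X\to\R_{\ge0}$, the nominal function $h$, with values in $[0,\infty]$, is continuous at $p$.
\end{thm}

\begin{proof}
If $p$ is regular, repeat the proof of Theorem \ref{thm:cont} with $\HS_{\delta_i}=\HS$ and $\xi_i=x_0$, for which (I) is trivial.

Conversely, let $x\in\Phi(p)$ and take $\J=d(\cdot,x)$, so that $h(p)=0$. Let $M$ and $K$ be as in \eqref{eq:speed} and the preceding proof, for times up to $T+1$. Put $p_r=(T\pm r,\,c-2Kr\one)$, with the plus sign if $a(x)<T$ and the minus sign if $a(x)=T$. Continuity of $h$ gives $x_r\in\Phi(p_r)$ with $x_r\to x$ as $r\downarrow0$.

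In the first case let $y_r=x_r$. In the second case $J\ge1$, and we let $y_r$ be the extension of $x_r$ from Lemma \ref{lem:dwell}. Since $a(x_r)\to a(x)$, in both cases $a(y_r)<T<b(y_r)$ for small $r$. Moreover $g(y_r^T)\le c-Kr\one$ and $d(y_r^T,x_r)\le Mr$. Hence $y_r^T\in\Phi^\circ(p)$ and $y_r^T\to x$.
\end{proof}

\subsection{Rates for the Optimal Cost and the Reachable Set}

To treat infeasible problems along with feasible ones, we cap the optimal cost at a level $\ell>0$. We write $\hat h=\min\{h,\ell\}$ and $\hat h_\delta=\min\{h_\delta,\ell\}$. The estimates below hold for every family $\{\HS_\delta\}$. Admissibility serves only to ensure that $e_\tau\to0$.

\begin{thm}[Linear Rate Almost Everywhere]\label{thm:rate}
Suppose that Assumption \ref{as} and {\rm(F2)} hold and that $\J$ and $g$ are Lipschitz on bounded subsets of $\X\times\Theta$. Fix $\tau,\ell>0$ and a compact set $Q\subset(0,\tau)\times\R^m$. There are constants $A,r_0>0$ and Borel functions $E_r:Q\to\R_{\ge0}$, $0<r<r_0$, all independent of $\{\HS_\delta\}$, such that for all $p\in Q$,
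\begin{equation}\label{eq:err}
e_\tau(\delta,\xi)+|p'-p|+|\theta|<r\quad\Longrightarrow\quad|\hat h_\delta(\xi,p';\theta)-\hat h(p)|\le E_r(p),
\end{equation}
and
\begin{equation}\label{eq:weak}
\int_QE_r(p)\,dp\le Ar,\qquad\meas\Big\{p\in Q:\sup_{0<r<r_0}\frac{E_r(p)}r>\lambda\Big\}\le\frac A\lambda\quad\forall\lambda>0.
\end{equation}
The constants depend on $\J$ only through its Lipschitz constant on a fixed bounded set. In particular, for almost every $p=(T,c)$ with $T<\tau$ and $h(p)<\infty$, there is $\Lambda<\infty$ such that
\begin{equation}\label{eq:lin}
|h_\delta(\xi,p';\theta)-h(p)|\le\Lambda\big(e_\tau(\delta,\xi)+|p'-p|+|\theta|\big)
\end{equation}
whenever the sum in parentheses is small enough.
\end{thm}

\begin{proof}
Take $M$ from \eqref{eq:speed} and $\sigma$ from Lemma \ref{lem:dwell}, with $\sigma=1$ if $J=0$. Let $L\ge1$ be a Lipschitz constant of $\J$ and $g$, for the sum metric, on $\{(x,\theta):\dist(x,\Sol^\tau)\le1,\ |\theta|\le1\}$. Put $K=LM$.

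We may split $Q$ into finitely many pieces and add the resulting functions $E_r$, each extended by zero. So assume that all horizons in $Q$ lie in $[\alpha+2r_0,\beta-2r_0]$, where $0<\alpha<\beta<\tau$, $\beta-\alpha\le\sigma$, and $0<r_0\le1$.

\emph{Step 1: splitting the optimal cost.} For $T\in[\alpha,\beta]$, put $I^-(T)=[\alpha,T]$ and $I^+(T)=[T,\beta]$. We claim that
\begin{equation}\label{eq:cover}
\begin{gathered}
\text{each $x\in\Sol$ with $b(x)=T\in[\alpha,\beta]$ equals $y^T$ for some $y\in\Sol^\tau$}\\
\text{such that $I^-(T)\subset I(y)$ or $I^+(T)\subset I(y)$.}
\end{gathered}
\end{equation}
If $a(x)\le\alpha$, take $y=x$. Otherwise $J\ge1$ and $a(x)+\sigma>\beta$, so Lemma \ref{lem:dwell} extends $x$ to time $\beta$. Now define
\[
h^\pm(T,c):=\min\Big\{\ell,\ \inf\{\J(y^T):y\in\Sol^\tau,\ I^\pm(T)\subset I(y),\ g(y^T)\le c\}\Big\}.
\]
By \eqref{eq:cover}, $\hat h=\min\{h^-,h^+\}$. Both functions are lower semicontinuous by compactness of $\Sol^\tau$, and hence Borel.

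\emph{Step 2: monotonicity.} Let $v^\pm=(\pm2,7K\one)$. Suppose that $s\ge0$, that $T$ and $T\pm2s$ lie in $[\alpha,\beta]$, and that $y$ is a competitor for $h^\pm(p)$. Then $I^\pm(T\pm2s)\subset I(y)$. Replacing $y^T$ by $y^{T\pm2s}$ changes $\J$ and $g$ by at most $2Ks$. Therefore
\begin{equation}\label{eq:mono}
h^\pm(p+sv^\pm)\le h^\pm(p)+2Ks .
\end{equation}
So $f^\pm(p):=h^\pm(p)\mp KT$ is nonincreasing in the direction $v^\pm$. Its oscillation is at most $\Omega:=\ell+K\tau$.

\emph{Step 3: enclosing the perturbed cost.} Let $p\in Q$ and $p'=(T',c')$ satisfy the premise of \eqref{eq:err}. We claim that
\begin{equation}\label{eq:sand}
\min_\pm h^\pm(p+rv^\pm)-7Kr\ \le\ \hat h_\delta(\xi,p';\theta)\ \le\ \min_\pm h^\pm(p-rv^\pm)+7Kr .
\end{equation}

For the upper bound, let $y$ be a competitor for $h^\pm(p-rv^\pm)$ and put $T_1=T\mp2r$. Then $[T-2r,T+2r]\subset I(y)$ and $g(y^{T_1})\le c-7Kr\one$. Choose $z\in\Sol_\delta(\xi)$ with $d(z,y)<r$. Then $T'\in I(z)$, and \eqref{eq:trunc} and \eqref{eq:speed} give $d(z^{T'},y^{T_1})\le r+3Mr$. Since $|\theta|<r$,
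\[
g(z^{T'};\theta)\le c-7Kr\one+5Kr\one\le c',\qquad\J(z^{T'};\theta)\le\J(y^{T_1})+5Kr .
\]
Taking the infimum over $y$ and capping at $\ell$ gives the upper bound.

For the lower bound, let $z$ be feasible for the perturbed problem. Choose $x\in\Sol$ with $d(x,z)<r$. Then $|b(x)-T|<2r$. Apply \eqref{eq:cover} to $x$ to obtain $y$ and a sign with $I^\pm(b(x))\subset I(y)$. Put $T_2=T\pm2r$. Then $I^\pm(T_2)\subset I(y)$ and $d(y^{T_2},z)\le4Mr+r$. Hence
\[
g(y^{T_2})\le c'+6Kr\one\le c+7Kr\one,\qquad\J(y^{T_2})\le\J(z;\theta)+6Kr .
\]
So $h^\pm(p+rv^\pm)\le\J(z;\theta)+6Kr$ for this sign. As $h^\pm\le\ell$, the lower bound follows, also when no feasible $z$ exists.

By \eqref{eq:mono}, $\hat h(p)$ lies between the same two bounds. Put
\[
\Delta_r^\pm(p):=f^\pm(p-rv^\pm)-f^\pm(p+rv^\pm)=h^\pm(p-rv^\pm)-h^\pm(p+rv^\pm)+4Kr .
\]
These quantities are nonnegative, so \eqref{eq:err} holds with $E_r:=14Kr+\Delta_r^++\Delta_r^-$.

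\emph{Step 4: integration.} The function $E_r(p)$ is nondecreasing in $r$. The supremum in \eqref{eq:weak} may therefore be taken over rational $r$, and is Borel. Any nonincreasing $\varphi:\R\to\R$ with oscillation at most $\Omega$ satisfies
\[
\int_\R\big(\varphi(s-r)-\varphi(s+r)\big)ds\le2\Omega r,\qquad
\meas\Big\{s:\sup_{r>0}\frac{\varphi(s-r)-\varphi(s+r)}r>\lambda\Big\}\le\frac{6\Omega}\lambda .
\]
The first inequality follows by a change of variables. For the second, cover a compact subset of the indicated set by finitely many intervals $(s_i-r_i,s_i+r_i)$ across which $\varphi$ drops by more than $\lambda r_i$. Select a disjoint subfamily whose triples still cover it. The drops across that subfamily sum to at most $\Omega$, which gives the bound.

Apply these inequalities to $s\mapsto f^\pm(sv^\pm+(0,w))$, extended by constants outside its interval of definition. Then integrate over the bounded set of $w\in\R^m$ for which the line meets $Q$. This proves \eqref{eq:weak} for $\Delta_r^\pm$. The term $14Kr$ satisfies both bounds because $Q$ has finite measure.

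Finally, use countably many sets $Q$ exhausting $(0,\tau)\times\R^m$ and all positive integers $\ell$. For almost every $p$, the supremum in \eqref{eq:weak} is finite for all these choices with $p\in Q$. If $h(p)<\infty$, take $\ell>h(p)+1$ and let $\Lambda$ be that supremum. When $\Lambda r<1$, the cap in \eqref{eq:err} is inactive. Letting $r$ decrease to the sum in \eqref{eq:lin} completes the proof.
\end{proof}

The null set in Theorem \ref{thm:rate} depends on the cost. A bound that is uniform over all $1$-Lipschitz terminal costs amounts to a bound on the Hausdorff distance between reachable sets. For this bound, the dimension matters.

\begin{thm}[Rate for Reachable Sets]\label{thm:reach}
Suppose that Assumption \ref{as} and {\rm(F2)} hold. Let $\tau>0$ and $0<\kappa<1/(n+1)$. For almost every $T\in(0,\tau)$ with $R(T)\ne\varnothing$,
\[
d_{\rm H}\big(R_\delta(\xi,T'),R(T)\big)\le6\big(e_\tau(\delta,\xi)+|T'-T|\big)^\kappa
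\]
whenever the sum in parentheses is small enough.
\end{thm}

\begin{proof}
Let $P$ be a closed ball containing all points within distance $1$ of the ranges of the elements of $\Sol^\tau$. Fix a compact $Q\subset(0,\tau)$ and put $\ell=\operatorname{diam}P+2$. For $w\in P$, apply Theorem \ref{thm:rate} with $m=0$ and the $1$-Lipschitz cost $x\mapsto|x(b(x),J)-w|$. Its optimal value is the distance from $w$ to the reachable set. We obtain functions $E_r^w$, with $A$ and $r_0$ independent of $w$.

Let $r_k=2^{-k}$, and let $P_k$ be an $r_k^\kappa$-net of $P$ with $O(r_k^{-n\kappa})$ points. By \eqref{eq:weak},
\[
\meas\Big\{T\in Q:\max_{w\in P_k}E^w_{r_k}(T)>r_k^\kappa\Big\}=O\big(r_k^{1-(n+1)\kappa}\big).
\]
These bounds are summable. By the Borel--Cantelli lemma, almost every $T\in Q$ lies in only finitely many of these sets.

Fix such a $T$ with $R(T)\ne\varnothing$. Let $k$ be large and $e_\tau(\delta,\xi)+|T'-T|<r_k$. Both reachable sets lie in $P$. By \eqref{eq:err} and the choice of $\ell$, the set $R_\delta(\xi,T')$ is nonempty, and the two distance functions differ by at most $r_k^\kappa$ on $P_k$. They then differ by at most $3r_k^\kappa$ on $P$, so $d_{\rm H}\le3r_k^\kappa$. Take the largest such $k$, or let $k\to\infty$ if the sum is zero. Finally, exhaust $(0,\tau)$ by sets $Q$.
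\end{proof}

\section{Remarks on Sharpness and on Inner Well-Posedness}\label{sec:remarks}

The exceptional sets and the exponent above are best possible, even when only the horizon varies.

\begin{prop}\label{prop:sharp}
Let $J=1$ and $m=0$. Each situation below occurs for a system that satisfies the hybrid basic conditions, has bounded solutions, and whose constant family is admissible. In {\rm(a)--(c)}, the system satisfies {\rm(F2)}. In {\rm(a)}, {\rm(b)}, and {\rm(d)}, the cost is the norm of the terminal state.
\begin{itemize}
\item[\rm(a)] The discontinuities of $h$ in $(1,2)$ form any prescribed countable set.
\item[\rm(b)] The estimate \eqref{eq:lin} fails at each point of any prescribed null subset of $(1,2)$.
\item[\rm(c)] In any prescribed dimension $n\ge1$, for all $T\in(1,2)$ and $\kappa>1/(n+1)$,
\[
\limsup_{T'\to T}\ d_{\rm H}(R(T'),R(T))\,|T'-T|^{-\kappa}=\infty .
\]
\item[\rm(d)] Condition {\rm(F1)} fails, and for some admissible family \eqref{eq:limit} fails at each $T\in[1,2]$.
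\end{itemize}
\end{prop}

\begin{proof}
We use one construction throughout. Let $\nu$ be the first coordinate vector and $\zeta(s)=(s-4)\nu$. Take compact sets $Y\subset[0,1]^n$ and $W\subset[1,2]\times Y$. On $Y$, take an outer semicontinuous $F$ with nonempty convex values in $\B$, such that a flow in $Y$ starts from each point of $Y$. Put
\[
C=\zeta([-1,3])\cup Y,\qquad F=\{\nu\}\text{ on }\zeta([-1,3]),\qquad G(\zeta(s))=\{z:(s,z)\in W\},
\]
with $D=\dom G$ and $x_0=\zeta(0)$. A solution may jump at time $s$ to $z$ when $(s,z)\in W$, and it then flows in $Y$. The hybrid basic conditions and (F2) hold. For $|\eta|<1$, the solutions with one jump from $\zeta(\eta)$ are those from $x_0$ shifted in time by $\eta$. So the constant family is admissible.

(a) and (b). Let $n=1$, $Y=[0,1]$, and $F=\{0\}$ on $Y$. Given a nonincreasing right-continuous $\varphi:[1,2]\to[0,1]$, the set $W=\{(s,z):\varphi(s)\le z\le1\}$ is compact, and $h=\varphi$ on $[1,2]$. For a countable set $\{T_1,T_2,\dots\}$, take $\varphi(s)=\sum_{k:T_k>s}2^{-k}$. For a null set, choose open supersets $O_k$ with $\meas O_k\le2^{-k}$, and take $\varphi(s)=\sum_{k\ge1}\meas(O_k\cap[s,2])$. The difference quotients of this function tend to $-\infty$ at each point of the null set.

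(c). For $k\ge3$, put $\eps_k=2^{-k^2}$. Let $Y_k$ be the set of points of the lattice $4\eps_k\mathbb Z^n$ in the cube $[2\cdot4^{-k},3\cdot4^{-k}]^n$. It has $n_k=\eps_k^{-n+o(1)}$ elements. Let $Y$ consist of the origin and the segments $[w-\eps_k\nu,w]$, for $w\in Y_k$ and $k\ge3$. Each segment of level $k$ is at distance at least $\eps_k$ from the rest of $Y$. Put $F=[0,1]\nu$ at the origin and at the points $w$, and $F=\{\nu\}$ elsewhere on $Y$. A solution placed at $w-\eps_k\nu$ reaches $w$ after time $\eps_k$ and stays there.

Enumerate $Y_k$ as $w_0,\dots,w_{n_k-1}$, and extend the indices periodically. Let $W$ consist of $[1,2]\times\{0\}$ and, for each $k$, the pairs
\[
(s_i,\ w_i-\eps_k\nu),\qquad s_i=1+2i\eps_k/n_k\in[1,2].
\]
The sets $Y$ and $W$ are compact. Each segment of level $k$ can be entered only at times $2\eps_k$ apart. Thus $w_i-\eps_k\nu\in R(s_i)$, whereas at time $s_i'=s_i-\eps_k/n_k$ the reachable set meets this segment at most in $w_i$. Hence $d_{\rm H}(R(s_i),R(s_i'))\ge\eps_k$ for $i\ge1$.

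Given $T\in(1,2)$ and a large $k$, choose $i\ge1$ such that $s_i$ and $s_i'$ are within $3\eps_k/n_k=\eps_k^{n+1+o(1)}$ of $T$. One of these two times, $T'$, satisfies $d_{\rm H}(R(T'),R(T))\ge\eps_k/2$. Let $k\to\infty$.

(d). Take $Y=\{0\}$ and $W=[1,2]\times\{0\}$, but remove $Y$ from $C$. Let $\HS_\delta$ allow the jump only from points $\zeta(s)$ with $s\in[1,2]\cap\delta\mathbb Z$. Its solutions are solutions of $\HS$, and each $s\in[1,2]$ is within $\delta$ of an allowed value. So the family is admissible. On $[1,2]$ we have $h=0$, while $h_\delta(x_0,T;0)=\infty$ unless $T\in\delta\mathbb Z$.
\end{proof}

When the dynamics are not perturbed, inner well-posedness need not be assumed at a generic initial condition. The argument is that of Fort's theorem \cite{Fort}.

\begin{cor}[Generic Initial Conditions]
Let $m=0$. Suppose that $\HS$ satisfies the hybrid basic conditions and {\rm(F1)}, and is pre-forward complete from each point of $C\cup D$. For each $x_0$ in a dense $G_\delta$ subset of $C\cup D$, there is a countable set of horizons outside which conclusions {\rm(a)} and {\rm(b)} of Theorem \ref{thm:cont} hold, with $\HS_\delta=\HS$, for all continuous costs.
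\end{cor}

\begin{proof}
Write $\Sol(\xi)\subset\X$ for the solutions of $\HS$ from $\xi$, and let $\{y_k\}$ be dense in $\X$. By (O), the functions $\xi\mapsto\min\{1,\dist(y_k,\Sol(\xi))\}$ are lower semicontinuous on the complete metric space $C\cup D$. By Baire's theorem, their common continuity points form a dense $G_\delta$ set. Let $x_0$ be such a point, let $x\in\Sol(x_0)$, and let $\eps\in(0,1)$. Choose $k$ with $d(y_k,x)<\eps$. Then $\dist(x,\Sol(\xi))<2\eps$ for all $\xi\in C\cup D$ near $x_0$. So (I) holds at $x_0$, and the proofs of Theorems \ref{thm:cont} and \ref{thm:main} apply.
\end{proof}

\section{Examples}\label{sec:ex}

For the two systems in \cite[Section 6]{AS}, the exceptional set can be located explicitly. Both systems satisfy the hybrid basic conditions and are pre-forward complete.

\subsection{Thermostat}

The state is $(z,q)\in C=D=\R\times\{0,1\}$. Flows obey $\dot z=-z+z_o+z_\Delta q$ and $\dot q=0$, with $z_\Delta>0$, and a jump replaces $q$ by $1-q$. Condition (F2) holds. By keeping the switching times fixed, one sees that the constant family is admissible and that $e_\tau\le|\xi-x_0|$ for $\xi$ near $x_0=(z_0,q_0)$.

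Let $J\ge1$ and $T>0$, and impose the terminal constraint $z_{\min}\le z(T,J)\le z_{\max}$, where $z_{\min}<z_{\max}$. If $q_j$ is the mode on the $j$-th flow interval, then
\[
z(T,J)=\underline z+z_\Delta e^{-T}\sum_{j=0}^Jq_j\,(e^{t_{j+1}}-e^{t_j}),\qquad\underline z:=e^{-T}z_0+(1-e^{-T})z_o .
\]
For $J=1$ this is strictly monotone in $t_1$. The state obtained by switching at time $T$ is then reached in no other way, so (S) fails for every $T>0$.

For each $J\ge1$, the terminal temperature is an affine function of $(e^{t_1},\dots,e^{t_J})$ on a simplex. Its range is $[\underline z,\overline z]$, where $\overline z=\underline z+z_\Delta(1-e^{-T})$. If $z_{\min}<\overline z$ and $z_{\max}>\underline z$, some point of the simplex has $t_J<T$ and satisfies both constraints strictly. The open segment from that point to any feasible point corresponds to elements of $\Phi^\circ(p)$, so $p$ is regular. Infeasible points are regular as well. Thus, for continuous costs, the constrained optimal cost is continuous unless $z_{\min}=\overline z$ or $z_{\max}=\underline z$. For this problem, \cite{AS} obtains only semicontinuity.

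\subsection{Bouncing Ball}

The state consists of a height $x_1$ and a velocity $x_2$, with $C=\{x_1\ge0\}$, $D=\{x_1=0,\ x_2\le0\}$, and
\[
F(x)=(x_2,-\gamma),\qquad G(x)=\{0\}\times\big(-\mu x_2+[u_{\min},u_{\max}]\big).
\]
Here $\gamma>0$, $\mu\in[0,1)$, and $0<u_{\min}\le u_{\max}$. The velocity is positive near $G(D)$, so (F2) holds. Let $J\ge1$ and let the initial height be positive. The first impact time $t_1$ and the impact speed $v_0$ are smooth functions of the initial condition. The inputs $u\in[u_{\min},u_{\max}]^J$ determine the take-off velocities and the later impact times by
\[
v_j=\mu v_{j-1}+u_j,\qquad t_{j+1}(u)=t_j(u)+2v_j/\gamma,\qquad j=1,\dots,J.
\]
To compare solutions from nearby initial conditions, keep $u$ fixed and project the terminal time onto the new last flight interval. This shows that the constant family is admissible and that $e_\tau=O(|\xi-x_0|)$.

Let $m=0$. Write $\underline t_j$ and $\overline t_j$ for the impact times under the constant inputs $u_{\min}$ and $u_{\max}$. The feasible inputs form the polytope $\{u:t_J(u)\le T\le t_{J+1}(u)\}$. The intervals $(t_J(u),t_{J+1}(u))$ are nonempty, and their endpoints are continuous and nondecreasing in $u$. Their union is therefore $(\underline t_J,\overline t_{J+1})$. For $T$ in this union, some input satisfies both inequalities strictly, and by convexity such inputs are dense in the polytope. At the two endpoints the problem is feasible but $\Phi^\circ$ is empty. Hence
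\[
N=\{\underline t_J,\ \overline t_{J+1}\}.
\]
For continuous costs, the optimal cost is thus continuous at all horizons in the interior of the feasible range.

The result in \cite[Section 6.2]{AS} requires $\overline t_J\le T\le\underline t_{J+1}$. The first simulation there uses $\gamma=9.81$, $\mu=0.8$, $u_{\min}=1$, $u_{\max}=10$, $x_0=(1,0)$, and $(T,J)=(4,2)$. For these values $\overline t_2\approx3.21$ and $\underline t_3\approx2.32$, so no horizon meets that requirement. Our interval is approximately $(1.38,7.46)$. It contains $T=4$, which accounts for the continuity observed numerically in \cite{AS}.

\section{Conclusion}

For well-posed, pre-forward complete hybrid systems that can flow after jumps, the solution-based condition (S) can be dropped outside a countable set of horizons. With Lipschitz inequality constraints and a locally bounded flow map, the exceptional set lies on countably many Lipschitz hypersurfaces. Under (F2) and with Lipschitz data, the optimal cost converges at almost every feasible point as fast as the solutions and the data do.

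The rates are expressed through the solution error $e_\tau$, which must be estimated separately for a given discretization. The number of jumps is fixed throughout, so horizons beyond a Zeno time are not covered. We have not decided whether Theorem \ref{thm:reach}, with a constant depending on $T$, holds at the exponent $1/(n+1)$ itself.

\appendix

\section{Closeness of Hybrid Arcs and the Metric $d$}\label{app}

Hybrid arcs $x$ and $y$ are \emph{$(\tau,\eps)$-close} \cite[Definition 5.23]{GST} if each $(t,j)\in\dom x$ with $t+j\le\tau$ admits $(s,j)\in\dom y$ with $|t-s|<\eps$ and $|x(t,j)-y(s,j)|<\eps$, and the same holds with $x$ and $y$ exchanged.

\begin{lem}\label{lem:close}
Let $x\in\X$, and let $\omega$ be a common nondecreasing modulus of continuity of the functions $\bar x_j$. Let $y$ be a hybrid arc that is $(\tau,\eps)$-close to $x$, where $\tau\ge b(x)+J+\eps$. Then there is $(T',J)\in\dom y$ with $|T'-b(x)|<\eps$. For each such $T'$, the truncation $z\in\X$ of $y$ at $(T',J)$ satisfies $d(x,z)\le\eps+\omega(2\eps)$. Conversely, elements of $\X$ at distance less than $\eps$ are $(\tau,\eps)$-close for all $\tau$.
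\end{lem}

\begin{proof}
Closeness at $(b(x),J)$ gives $T'$. For $1\le j\le J$, closeness at $(t_j(x),j)$ gives $t_j(z)<t_j(x)+\eps$, and closeness at $(t_j(x),j-1)$ gives $t_j(z)>t_j(x)-\eps$. Hence, for $0\le j\le J$, the projections $\pi_j^x$ and $\pi_j^z$ onto the $j$-th flow intervals differ by less than $\eps$.

Given $t\ge0$, closeness at $(\pi_j^z(t),j)$ yields $s$ with $|s-\pi_j^z(t)|<\eps$ and $|\bar z_j(t)-x(s,j)|<\eps$. Then $|s-\pi_j^x(t)|<2\eps$, so $|\bar z_j(t)-\bar x_j(t)|\le\eps+\omega(2\eps)$.

For the converse, if $d(x,z)<\eps$, match $(t,j)\in\dom x$ with $(\pi_j^z(t),j)\in\dom z$, and argue symmetrically for $z$.
\end{proof}

\end{document}
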